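# Learning-augmented $k$-medians Clustering Beyond Error Rate One Half

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study metric $k$-medians clustering with predicted labels, of which an adversarial $\alpha$ fraction in each cluster may be wrong. Earlier algorithms for this model need $\alpha<1/2$, and it was unclear whether less accurate labels have any value. We show that they do for every $\alpha<1$, and we determine that value up to a constant factor. Without predictions, the optimal polynomial-time approximation factor is $1+2/e$. With predictions, we give a randomized polynomial-time algorithm with factor $1+2/e-c(1-\alpha)^2+\varepsilon$, where $c>0$ is an absolute constant. The algorithm opens at most $k$ centers and does not need to know $\alpha$. We also prove that every factor below $1+2\alpha e^{-\alpha}$ is NP-hard. Predictions therefore lower the approximation threshold by $\Theta((1-\alpha)^2)$.

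## 1 Introduction

An instance of metric $k$-medians consists of a data set $P$ of $m$ points and a finite set $F$ of candidate centers, both in a space with metric $\mathrm{dist}$. We want a set $C\subseteq F$ of at most $k$ centers minimizing
$$\mathrm{cost}(P,C)=\sum_{j\in P}\mathrm{dist}(j,C).$$
We write $\mathrm{OPT}$ for the minimum. Approximating it within a factor below $1+2/e$ is NP-hard [JMS02]. A matching $(1+2/e+\varepsilon)$-approximation was found recently [Ope26], so a better factor requires extra information.

Ergun et al. [EFS+22] proposed a model of such information. A predictor supplies a partition $P=P_1\cup\dots\cup P_k$. It has *label error rate* $\alpha$ if some optimal clustering $P_1^*,\dots,P_k^*$ satisfies
$$|P_\ell\cap P_\ell^*|\ge(1-\alpha)\max(|P_\ell|,|P_\ell^*|)\qquad\text{for all }\ell\in[k].$$
The errors may be placed adversarially.

Nguyen, Chaturvedi and Nguyen [NCN23] gave algorithms for every $\alpha<1/2$. Their factors tend to $1$ as $\alpha\to0$ and diverge as $\alpha\to1/2$. They suggested that $1/2$ is the natural limit of the model, because a predicted cluster can then be split evenly between two optimal clusters. However, when $k$ is large, a classifier that is right a tenth of the time is still far better than chance. This raises the following question.

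*Can predictions that are mostly wrong still overcome the hardness of clustering, and by how much?*

### 1.1 Our Contributions

We show that every fixed positive accuracy overcomes it. Theorem 10 gives the factor $1+2/e-c(1-\alpha)^2+\varepsilon$, and Theorem 12 rules out every factor below $1+2\alpha e^{-\alpha}$. Since $\alpha e^{1-\alpha}\ge\alpha(2-\alpha)=1-(1-\alpha)^2$, the two results give the following.

**Main result.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Let $\rho^*(\alpha)$ be the infimum of the factors achievable in randomized polynomial time for metric $k$-medians with label error rate $\alpha$. There is an absolute constant $c>0$ such that for all $\alpha\in(0,1)$,*
$$c\,(1-\alpha)^2\ \le\ \Big(1+\frac2e\Big)-\rho^*(\alpha)\ \le\ \frac2e\,(1-\alpha)^2 .$$

| Work | Approximation factor | Label error range |
|---|---|---|
| [NCN23] | $1+\frac{\alpha(7+10\alpha-10\alpha^2)}{(1-\alpha)(1-2\alpha)}$ | $[0,1/2)$ |
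| [Ope26] | $1+2/e+\varepsilon$ | no predictions |
| Theorem 10 | $1+2/e-c(1-\alpha)^2+\varepsilon$ | $[0,1]$ |
| Theorem 12 (hardness) | $1+2\alpha e^{-\alpha}-\varepsilon$ | $(0,1)$ |

**Going past $1/2$.** Once $\alpha\ge1/2$, a predicted cluster no longer locates its center, so we do not process the clusters separately. We put the labels into a linear program and use them to correlate its rounding. The factor $1+2/e$ arises when the fractional centers of a point open almost independently. Each label needs only one center, so centers that share a label can be made to exclude each other. Typically a $(1-\alpha)^2$ fraction of the pairs of fractional centers of a point share a label, and this is the source of the gain.

**Scope.** The constant $c$ is very small, and the exponent of the running time depends on $\varepsilon$. We do not determine $\rho^*(\alpha)$ exactly. The result concerns general metrics; in Euclidean space, a factor below $1+2/e$ is already known without predictions [BGH+26b]. For $k$-means we prove only hardness.

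### 1.2 Related Work

Later work on this model treats high dimensions [CSMD26] and graph metrics [FS25]. To our knowledge, all previous guarantees in the model require $\alpha<1/2$. Gamlath et al. [GLNS22] tolerate much larger error rates when the errors are random. Weak random predictions also beat the worst-case factor for Max-Cut [CdG+24].

Our algorithm builds on the iterative randomized rounding of Byrka et al. [BGH+26a]. The distance rule, the potential and Theorem 13 below come from [Ope26]. We follow their presentation by Hajiaghayi, Mahdian and Mirrokni [HMM26], who also prove a strict form of Theorem 13 for the first iteration.

Two ideas come from [BGH+26b]: gaining from unequal distances, and splitting and biasing moves to control the number of centers. Our last rounding step adapts [KLS18], and the hardness proof is a biased version of Feige's reduction [Fei98].

The new ingredients are the use of a labelled relaxation, the label rule, and a form of the comparison inequality with linear slack (Lemma 14).

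## 2 $k$-Medians

This section gives the algorithm and the main steps of its analysis. Omitted proofs are in the appendix. Running times count operations on real numbers. We assume $k\ge3$ and $\mathrm{OPT}>0$, since the other cases are easy to solve exactly.

**Definition 1.** We use the following notation.

1. A *facility* is a pair $i\in I=[k]\times F$, that is, a copy of a candidate center with a label $\ell(i)$. We write $d_{ij}=\mathrm{dist}(i,j)$. We add a tiny constant to all distances between distinct elements of $I\cup P$, so that these are positive and every cost changes by at most $\varepsilon\,\mathrm{OPT}$.
2. A *fractional solution* $(z,u)$ satisfies $0\le u_{ij}\le z_i$, has $\sum_iu_{ij}=1$ for each point $j$, and has $\sum_{i:\ell(i)=\ell}z_i=1$ for each label $\ell$. Its cost is $L=\sum_{i,j}u_{ij}d_{ij}$.
3. It is *$\gamma$-accurate* if $\sum_{j\in P_{\ell(i)}}u_{ij}\ge\gamma\sum_{j\in P}u_{ij}$ for every $i$.
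4. Its *advantage* is
$$G=\sum_j\sum_{i,h}u_{ij}u_{hj}\Big(|d_{ij}-d_{hj}|+\mathbf 1[\ell(i)=\ell(h)]\,d_{ij}\Big).$$

The optimal clustering is a $(1-\alpha)$-accurate solution. The cheapest $\gamma$-accurate solution can be found by linear programming. We round it in two ways, one for small $G$ and one for large $G$. Both use the next lemma, which loses nothing on the penalties.

**Lemma 2.** *Let $z\in[0,1]^I$. Suppose finitely many points $j$ have weights $\omega_j\ge0$, penalties $b_j\ge0$, and assignments $0\le u_{ij}\le z_i$ with $y_j=\sum_iu_{ij}\le1$. In polynomial time we can find $S\subseteq I$ with $|S|\le\lceil\sum_iz_i\rceil$ and*
$$\sum_j\omega_j\min\{b_j,\mathrm{dist}(j,S)\}\le\sum_j\omega_j\Big((1-y_j)b_j+10\sum_iu_{ij}d_{ij}\Big).$$

If $G$ is small, the correctly labelled points carry little of the cost. They then certify that a typical facility has a unit of fractional mass nearby, which makes rounding cheap.

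**Lemma 3.** *Given a $\gamma$-accurate solution with $\gamma>0$, we can find at most $k$ centers of cost at most $L+40\sqrt{GL}/\gamma$ in polynomial time.*

For large $G$ we use a random process. Its state consists of a set $O$ of open facilities and the current values of $z$ and $u$, which only decrease. Write
$$Y=\sum_iz_i,\qquad y_j=\sum_iu_{ij},\qquad V_j=\sum_iu_{ij}d_{ij},\qquad b_j=\mathrm{dist}(j,O).$$
Let $A(v)=1+2\int_0^1(1-e^{-sv})\,ds$. This function is increasing and concave, with $A(0)=1$, $A(1)=1+2/e$ and $A'(1)/2=1-2/e$. The potential is
$$\Psi=A(v)\sum_jV_j+\sum_j(1-y_j)b_j,\qquad v=\frac{\sum_jy_jV_j}{\sum_jV_j},$$
where $v=0$ if the denominator vanishes. Initially $\Psi=(1+2/e)L$. We put $\beta=A'(v)/2\in(0,1/2]$ and $a_j=A(v)+2\beta(y_j-v)\ge1$.

A *rule* is a list of moves $e$, with rates $w_e$ and fractions $f_{ei}\in[0,1]$ such that $\sum_ew_ef_{ei}=1$ for each $i$. For each facility $h$ there is a move, also called $h$, that has rate $z_h$ and adds $h$ to $O$. All other moves open nothing.

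Move $e$ multiplies $z_i$ and all $u_{ij}$ by $1-f_{ei}$. In move $h$, each point $j$ is also *served* with probability $u_{hj}/z_h$. A served point sets $u_{ij}=0$ whenever $a_jd_{ij}\ge d_{hj}$. These quantities are evaluated before the move.

**Definition 4.** Let $Y>1$. Fix $\zeta=10^{-6}$ and $\tau_0=1-2/e+2\zeta$.

1. The *distance rule* with slope $\tau\le1/2$ has only opening moves, and uses
$$f_{hi}=q_{hi}:=\min\Big\{1,\ \frac{(1-\mathrm{dist}(h,i)/r_i)_+}{\tau}\Big\}.$$
Here $r_i$ is the largest radius for which $\sum_hz_hq_{hi}=1$. It exists by continuity.
2. Compute $q$ and $r$ with slope $\tau_0$, and let $\theta_i=\sum_hz_hq_{hi}^2$. Facility $i$ is *safe* if $\mathrm{dist}(i,O)\le r_i$. Since $r_i$ only grows, a safe facility stays safe.
3. The *label rule* also uses slope $\tau_0$. It adds one idle move for each label, so that the moves of each label have total rate $1$. Set $q_{ei}=0$ for idle moves. An unsafe $i$ uses $f_{ei}=q_{ei}$. A safe $i$ uses $f_{ei}=1$ when $q_{ei}=1$, one common value on the remaining moves of label $\ell(i)$, and $0$ elsewhere.
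4. Fix a constant $v_0\in(0,1)$ such that $v\ge v_0$ implies $\beta\le1-2/e+\zeta$ and $A(v)+2\beta(1-v)\le1+2/e+\zeta$. A state with $Y>1$ is *early* if $v\ge v_0$, and *late* otherwise.

The common value in item 3 is determined by $\sum_ew_ef_{ei}=1$. It lies in $[1-\theta_i,1]$, because the moves with $q_{ei}=1$ have some total rate $\kappa\le\theta_i$, and the remaining moves of the label have total rate between $1-\kappa$ and $1$.

In a late state we use the distance rule with slope $\beta$. In an early state we use both rules with slope $\tau_0$. We then multiply the rates of the label rule by $\eta=\zeta/8$, and those of the distance rule by $1-\eta$.

To control the number of centers we *correct* the moves, using a parameter $\delta\in(0,1]$. Let $K_e=\sum_iz_if_{ei}$, and let $o_e\in\{0,1\}$ be the number of facilities that $e$ opens. If $K_e\le o_e$, the move is unchanged. Otherwise put $\lambda_e=\min\{1,8/(\delta K_e)\}$. The corrected move has rate $(1+\delta)w_e/\lambda_e$ and opens whatever $e$ opens, but it makes only a $\lambda_e$ fraction of every decrease in $z$ and $u$.

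> **Algorithm 1: Rounding with labels**
>
> **Input:** a fractional solution $(z,u)$ and $\varepsilon\in(0,1/6)$.
> 1. Put one arbitrary facility in $O$. Set $t_1=\ln(10/\varepsilon)$ and $\delta=\varepsilon/(6t_1)$.
> 2. Perform corrected moves at their current rates, in continuous time, until time $t_1$ or until $Y\le1$.
> 3. If $Y\le1$, open at most one more facility, choosing $h$ with probability $z_h$. Otherwise open the set given by Lemma 2 for the current $z,u,b$.
> 4. Return all open facilities.

The *drift* of a quantity is its expected rate of change. The first step of the analysis shows that $\Psi$ drifts down in early states, in proportion to
$$\Gamma=\sum_j\sum_{i,h}u_{ij}u_{hj}\Big(|d_{ij}-d_{hj}|+\mathbf 1[\ell(i)=\ell(h)]\,d_{ij}\big(\theta_i+\mathbf 1[i\text{ safe}]\big)\Big).$$
We set $\Gamma=0$ in all states that are not early.

**Lemma 5.** *The drift of $\Psi$ is at most $6\delta\Psi-\zeta\Gamma/400$.*

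A shared label contributes fully to $\Gamma$ only once $i$ is safe. However, a facility that is slow to become safe must have large $\theta_i$. In either case we collect a constant fraction of the initial advantage.

**Lemma 6.** *For an absolute constant $c_1>0$, we have $\mathbb E\int_0^{t_1}\Gamma\,dt\ge c_1G$.*

**Lemma 7.** *With probability at least $1-\varepsilon$, Algorithm 1 opens at most $k+2+64\delta^{-2}\ln(1/\varepsilon)$ facilities. It makes $O(kt_1)$ moves in expectation.*

**Corollary 8.** *For an absolute constant $c_2>0$ and every fixed $\varepsilon>0$, we can round any fractional solution in polynomial time so that, with high probability, we get $k+O_\varepsilon(1)$ centers of cost at most $(1+2/e+O(\varepsilon))L-c_2G$.*

We remove the extra centers with the reduction of Li and Svensson. It matters here that their reduction preserves the optimal solution, so the predictions remain valid.

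**Lemma 9** ([LS16, Section 2])**.** *Fix constants $s$ and $\varepsilon>0$. In polynomial time one can list subsets of $F$ with the following property. For any given optimal solution, some listed $F'$ contains its centers, and any $C\subseteq F'$ with $|C|\le k+s$ can be converted in polynomial time into at most $k$ centers of cost at most $(1+\varepsilon)\max\{\mathrm{cost}(P,C),\mathrm{OPT}\}$.*

> **Algorithm 2: Learning-augmented $k$-medians**
>
> For each $F'$ listed by Lemma 9, and each fraction $\gamma\in[0,1]$ with denominator at most $m$:
> 1. Find a cheapest $\gamma$-accurate solution on $F'$, if one exists.
> 2. Round it by Corollary 8 and remove the extra centers by Lemma 9.
> 3. If $\gamma>0$, also round it by Lemma 3.
>
> Return the cheapest set of at most $k$ centers found.

**Theorem 10.** *There is an absolute constant $c>0$ such that, for every fixed $\varepsilon>0$, a randomized polynomial-time algorithm does the following. Given labels with unknown error rate $\alpha\in[0,1]$, it returns with high probability at most $k$ centers of cost at most*
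$$\big(1+2/e-c(1-\alpha)^2+\varepsilon\big)\mathrm{OPT}.$$

*Proof.* In Algorithm 2, consider the set $F'$ belonging to the optimal solution that the labels approximate. Let $\gamma$ be the minimum of $|P_\ell\cap P_\ell^*|/|P_\ell^*|$ over its nonempty clusters. Then $\gamma\ge1-\alpha$ and $L\le(1+\varepsilon)\mathrm{OPT}$.

If $G<\gamma^2L/6400$, Lemma 3 gives cost at most $3L/2$. Otherwise Corollary 8 gives cost at most $(1+2/e+O(\varepsilon)-c_2\gamma^2/6400)L$. Take $c=\min\{1/5,\,c_2/6400\}$, apply Lemma 9, and rescale $\varepsilon$. ∎

## 3 Hardness

We use Feige's multi-prover system, in the label cover form stated in [DMMS20].

**Theorem 11** ([Fei98])**.** *For every integer $r\ge2$ and $\xi>0$ there are finite alphabets $\Sigma,\Sigma'$ for which the following is NP-hard. The input is a regular $r$-uniform hypergraph, with a map $\pi_{E,v}:\Sigma\to\Sigma'$ for each edge $E$ and each $v\in E$. One must distinguish two cases:*

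- *(Yes) For some assignment $\sigma$, the $r$ symbols $\pi_{E,v}(\sigma(v))$ agree on every edge $E$.*
- *(No) For every assignment, at most a $\xi$ fraction of the edges have two agreeing symbols.*

**Theorem 12.** *For every $\alpha\in(0,1)$ and $\varepsilon>0$, metric $k$-medians with label error rate $\alpha$ is NP-hard to approximate within $1+2\alpha e^{-\alpha}-\varepsilon$. For squared distances, the same holds with factor $1+8\alpha e^{-\alpha}-\varepsilon$.*

*Proof.* After decreasing $\alpha$ slightly, we may assume it is rational. Let $k$ be the number of vertices. The candidate centers are the pairs $(v,\sigma)$ with $\sigma\in\Sigma$.

For each edge $E$ and each $o\in E$, create a group of points $(E,o,x)$, where $x:\Sigma'\to E$. All groups have the same constant size. Choose multiplicities so that, in a random point of the group, the coordinates of $x$ are independent. Each coordinate equals $o$ with probability $1-\alpha$, and equals each other vertex of $E$ with probability $\alpha/(r-1)$. The predicted label of the whole group is $o$.

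Say that $(v,\sigma)$ *covers* $(E,o,x)$ if $v\in E$ and $x(\pi_{E,v}(\sigma))=v$. A center and a point are at distance $1$ in this case, and at distance $3$ otherwise. All other pairs of distinct elements are at distance $2$. This is a metric.

In the Yes case, the centers $(v,\sigma(v))$ cover every point exactly once, so they are optimal with cost $m$. Each edge at $v$ contributes one group's worth of points to $P_v$ and to $P_v^*$. It contributes $1-\alpha$ times as many to their intersection. The label error rate is therefore $\alpha$.

In the No case, take any $k$ centers. Let $n_v$ be the number chosen at $v$, and let $n_E=\sum_{v\in E}n_v$. By regularity, $n_E$ has mean at most $r$. Call $E$ *clean* if no two centers chosen at different vertices of $E$ project to the same symbol.

For any $M$, at most an $r/M$ fraction of the edges have $n_E>M$. Now assign each vertex a random one of its chosen symbols. On an unclean edge with $n_E\le M$, this creates an agreement with probability at least $1/M^2$. So at most an $r/M+\xi M^2$ fraction of the edges are unclean.

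On a clean edge, the uncovered fraction of group $(E,o)$ is at least
$$\alpha^{n_o}\Big(1-\frac\alpha{r-1}\Big)^{n_E-n_o}.$$
By the AM–GM inequality, its average over $o$ is at least $\psi^{n_E/r}$, where $\psi=\alpha(1-\frac\alpha{r-1})^{r-1}$. By convexity, the overall uncovered fraction is at least $\psi-r/M-\xi M^2$.

Choosing $r$, then $M$, then $\xi$ brings this arbitrarily close to $\alpha e^{-\alpha}$. Each uncovered point costs $3$, or $9$ for squared distances. An algorithm with the stated factor would therefore distinguish the two cases. ∎

## A Appendix

### A.1 Missing proofs for small advantage

**Proof of Lemma 2.** Split the facilities into co-located copies so that $u_{ij}\in\{0,z_i\}$, and let $N_j=\{i:u_{ij}>0\}$. Round each positive $d_{ij}$ up to a power of two, called $d'_{ij}$, and keep zeros. Let $\varrho_j=\max_{i\in N_j}d'_{ij}$ and $N_j^-=\{i\in N_j:d'_{ij}<\varrho_j\}$.

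Each point is *partial* or *full*, and some full points are *representatives*. Initially all points are partial. Consider the linear program over $x_i\in[0,1]$ with $\sum_ix_i\le\lceil\sum_iz_i\rceil$ and the following terms.

- A partial point requires $x(N_j)\le1$. It costs $\omega_j\big(5\sum_{i\in N_j}d'_{ij}x_i+(1-x(N_j))b_j\big)$.
- A full point requires $x(N_j^-)\le1$. It costs $5\omega_j\big(\sum_{i\in N_j^-}d'_{ij}x_i+(1-x(N_j^-))\varrho_j\big)$.
- A representative also requires $x(N_j)=1$.

The value at $x=z$ is at most the claimed bound. Repeatedly compute an optimal vertex. If a partial $j$ has $x(N_j)=1$, make it full. Otherwise, if a full $j$ has $x(N_j^-)=1$, replace $N_j$ by $N_j^-$ and recompute $\varrho_j$ and $N_j^-$.

After either step, check whether $N_j$ meets the set of another representative with radius at most $\varrho_j$. If it does not, make $j$ a representative and evict all other representatives whose sets meet $N_j$.

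Each step keeps $x$ feasible, preserves its value, and keeps the representatives' sets disjoint. There are polynomially many steps. When no step applies, the tight constraints form a laminar system with integer right-hand sides, so $x$ is integral. Let $S$ be its support. In the program, each partial point now costs $\omega_jb_j$ and each full point costs $5\omega_j\varrho_j$.

If $j$ is ever a representative with radius $\varrho$, then $\mathrm{dist}(j,S)\le3\varrho$. This follows by backward induction, since a point that evicts $j$ has radius $\varrho'\le\varrho/2$ and lies within $\varrho+\varrho'$ of $j$.

At its last update, each full $j$ either became a representative or met one of radius at most $\varrho_j$. Hence $\mathrm{dist}(j,S)\le5\varrho_j$. ∎

**Proof of Lemma 3.** For a point $j$, let $g_j=\sum u_{ij}$ and $W_j=\sum u_{ij}d_{ij}$, both summed over the facilities that carry its predicted label. Let $G_j$ be its contribution to $G$. Then
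$$g_jW_j+|W_j-g_jV_j|\le G_j\le3V_j .$$
It follows that $g_j^2V_j\le G_j$, and so
$$W_j+g_jV_j\le2g_jV_j+G_j\le4\sqrt{G_jV_j}.$$

Let $n_i=\sum_ju_{ij}$ and $n_i'=\sum_{j\in P_{\ell(i)}}u_{ij}\ge\gamma n_i$. Treat each facility with $n_i>0$ as a point of weight $n_i$. Assign it to facility $h$ by the amount
$$\frac1{n'_i}\sum_{j\in P_{\ell(i)}}u_{ij}u_{hj}\le z_h .$$
These amounts sum to $1$. By the triangle inequality and Cauchy–Schwarz, their total weighted cost is at most
$$\frac1\gamma\sum_j(W_j+g_jV_j)\le\frac4\gamma\sqrt{GL}.$$

Apply Lemma 2 with all penalties equal to the diameter. It gives a set $S$ of at most $k$ centers, which we may take nonempty, with $\sum_in_i\,\mathrm{dist}(i,S)\le40\sqrt{GL}/\gamma$. Finally, $\mathrm{dist}(j,S)\le\sum_iu_{ij}(d_{ij}+\mathrm{dist}(i,S))$. ∎

### A.2 Missing proofs for the drift

Freeze $v$ and $\beta$ at their current values, and let
$$\phi_j=\big(A(v)+2\beta(y_j-v)\big)V_j+(1-y_j)b_j .$$
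Then $\sum_j\phi_j=\Psi$ before a move. After a move $\sum_j\phi_j\ge\Psi$, because a tangent lies above $A$. So it suffices to bound the drift of the $\phi_j$. If $y_j=0$, then $\phi_j=b_j$ cannot increase.

Fix a point with $y_j>0$ and drop its index. In this subsection, $\mathbb E$ averages over independent facilities $i,h$ drawn with probabilities $u_i/y$. Put
$$D_i=\frac{yd_i}V,\qquad R_i=\frac{yr_i}V,\qquad\rho_i=\mathbb E_hq_{hi},\qquad T_i=\mathbb E_h\big[(1-q_{hi})(D_h-aD_i)_+\big].$$
Then $\mathbb ED_i=1$. The triangle inequality gives
$$R_i(1-\tau q_{hi})\le D_i+D_h\qquad\text{whenever }q_{hi}<1.\tag{1}$$

**The drift under one rule.** The following calculation extends [HMM26, Lemma 3.3]. Consider either rule, without correction. Define $\rho_i^f$ and $T_i^f$ as above, with $f$ in place of $q$. Primes denote values after a move.

The point is served by $h$ at rate $u_h$. It then has $b'\le d_h$, so
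$$\phi'\le d_h-\sum_iu_i(1-f_{hi})(d_h-ad_i)_+.\tag{2}$$

Move $e$ occurs without serving the point at rate $\tilde w_e=w_e-u_e$, where $u_e=0$ for idle moves. Put $\Delta_e=\sum_iu_if_{ei}$ and $U_e=\sum_iu_id_if_{ei}$. In this case
$$\phi'-\phi\le\Delta_eb'_e-aU_e-2\beta\Delta_e(V-U_e).\tag{3}$$

We have $\sum_e\tilde w_ef_{ei}=1-y\rho_i^f$. Let $\bar r_i$ be an upper bound on the average of $\mathrm{dist}(i,O')$ under these weights. Both rules allow $\bar r_i=r_i$. Then
$$\sum_e\tilde w_ef_{ei}b'_e\le(1-y\rho_i^f)\min\{b,\ d_i+\bar r_i\}\le(1-y)b+y(1-\rho_i^f)(d_i+\bar r_i).\tag{4}$$

When we sum (2) and (3) with their rates and use (4), the terms in $b$ cancel. With $\bar R_i=y\bar r_i/V$, the drift of $\phi$ is at most
$$\big(1+3y-(1+y)a-2\beta y\big)V+yV\mathcal E,$$
where
$$\mathcal E=\mathbb E\Big[(1-\rho^f_i)\bar R_i+\rho^f_i\big((a-1)D_i+2\beta y\big)-D_i-1-T^f_i\Big]+2\beta\sum_e\tilde w_e\,\mathbb E[f_{ei}]\,\mathbb E[f_{ei}D_i].\tag{5}$$

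A direct calculation gives $(1+v)A(v)+vA'(v)=1+3v$. So the coefficient of $V$ above equals $K(y-v)-2\beta(y-v)^2$, where $K$ depends only on $v$. The linear terms cancel over all points, by the choice of $v$. Hence the drift of $\sum_j\phi_j$ is at most
$$\sum_j\big(y_jV_j\mathcal E_j-2\beta(y_j-v)^2V_j\big).\tag{6}$$

For the distance rule, let $s_i$ be the average of $q_{hi}$ under the weights $\tilde w_hq_{hi}$, or $0$ if they vanish. We may take $\bar R_i=(1-\tau s_i)R_i$. Using $2q_{ei}q_{eh}\le q_{ei}^2+q_{eh}^2$ in the last term of (5), we get $\mathcal E\le H$, where
$$H=\mathbb E\Big[(1-\tau s_i)(1-\rho_i)R_i+\rho_i\big((a-1)D_i+2\beta y\big)+\big(\beta s_i(1-y\rho_i)-1\big)(D_i+1)-T_i\Big].$$

**Theorem 13** ([Ope26]; see [HMM26, Theorem 3.4], with terms regrouped)**.** *Let $v\in[0,1]$, $y\in(0,1]$, $\tau=\beta=A'(v)/2$ and $a=A(v)+2\beta(y-v)$. For any finite distribution, and any $D_i,R_i\ge0$ and $q_{hi},s_i\in[0,1]$ satisfying $\mathbb ED_i=1$ and (1), we have $H\le2\beta(y-v)^2/y$.*

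In early states we need a strict bound. Write $\Lambda=\mathbb E\big[\rho_i+\theta_i+|D_i-1|\big]$.

**Lemma 14.** *In an early state, the distance rule with slope $\tau_0$ has $H\le-\zeta\Lambda$.*

*Proof.* With $D,R,q,s$ fixed, $H$ is nondecreasing in $y$, including its dependence through $a$. We may therefore set $y=1$. The choice of constants gives
$$0.26\le\tau\le0.27,\qquad2\beta\le0.53,\qquad\beta\le\tau-\zeta,\qquad a\le2-\tau+3\zeta\le1.74 .$$

Fix $i$, drop this index, and write $q=q_{hi}$. Define
$$B=0.53-\tau D,\qquad J(x)=(1-\rho)(x-D-1)-\rho(1-B)-T,$$
$$Z=(1-\tau s)J(R)+\tau sJ(D+1).$$
Then
$$H\le\mathbb E\big[Z+3\zeta\rho D-\zeta(1-\rho)s\big].\tag{7}$$

We have $\tau q(1-q)/(1-\tau q)\le0.08$ for $q\in[0,1]$. So (1) gives $(1-q)(R-D-D_h)\le0.08(D+D_h)$, and therefore
$$J(R)\le0.08(D+1)-1+\mathbb E_h\big[(1-q)\min\{D_h,aD\}+qB\big].\tag{8}$$
Put $p=\mathbb E(1-2D_h)_+\le1$.

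*Facilities with $D\le1/2$.* By (8), $J(R)\le(1-\rho)(1.82D-0.92)-0.39\rho$. Also $J(D+1)\le-0.47\rho$. Hence
$$Z\le0.73(1-\rho)(1.82D-0.92)-0.39\rho\le-0.005-0.385(1-2D).\tag{9}$$

*Facilities with $D>1/2$.* Here $B\le0.4$. We claim that
$$Z\le B_+\,p\qquad\text{and}\qquad Z\le p/2-0.1\rho-0.7(1-\rho)(D+1-R)_+.\tag{10}$$
Both bounds are immediate if $R\le D+1$. Otherwise, using $\mathbb ED_h=1$,
$$Z\le J(R)\le\mathbb E_h\big[(1-q)(R-D-D_h)+q(B-D_h)\big].$$
If $q<1$, then (1) gives $R-D-D_h\le\tau Rq$, and also
$$\tau R(1-q)=R(1-\tau q)-(1-\tau)R\le\tau D+D_h-(1-\tau).$$
The bracket is then at most $q(0.53-1+\tau)\le-0.2q$. If $q=1$, the bracket is $B-D_h$. This is at most $B_+(1-2D_h)_+$, and also at most $\frac12(1-2D_h)_+-0.1$. This proves (10).

*First bound on $\mathbb EZ$.* Let $\chi=\mathbb E(D_h-2.04)_+$. If $\chi\le0.4$, then
$$\mathbb EB_+\le0.26\,\mathbb E(2.04-D)_+=0.26(1.04+\chi)\le0.375 .$$
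If $\chi>0.4$, we claim that every facility with $D>1/2$ has $Z\le0.27p$. This is clear when $D>1$ or $R\le D+1$. In the remaining case $B<aD<2.04$, so (8) gives
$$Z\le0.16-\chi+0.4p\le0.16p .$$
Either way, the facilities with $D>1/2$ contribute at most $0.375p$ to $\mathbb EZ$. Together with (9), this gives
$$\mathbb EZ\le-0.01p.\tag{11}$$

*Second bound on $\mathbb EZ$.* Let $\mu=\mathbb E(1-D_h)_+=\frac12\mathbb E|D_h-1|$. If $q<1$, then (1) implies $1-D_h\le(D+1-R)_++\tau q(D+1)$. For $D\le2$ it follows that
$$(1-D_h)_+\le(1-q)(D+1-R)_++2q,$$
and this also holds for $q=1$. Thus $\mu\le(1-\rho)(D+1-R)_++2\rho$ whenever $D\le2$. Since $\Pr[D\le2]\ge1/2$, inequalities (9) and (10) give
$$\mathbb EZ\le p/2-0.0025\,(\mathbb E\rho+\mu/2).\tag{12}$$

Adding $50$ times (11) to (12) yields $\mathbb EZ\le-10\zeta\,\mathbb E[\rho+|D-1|]$. Since $\rho D\le\rho+|D-1|$, inequality (7) becomes
$$H\le-\zeta\,\mathbb E\big[7\rho+7|D-1|+(1-\rho)s\big].$$
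Finally, $\theta\le s+\rho\le(1-\rho)s+2\rho$. ∎

**Lemma 15.** *Let $Q=\Pr[i\text{ is safe and }\ell(i)=\ell(h)]$. In an early state, the label rule has $\mathcal E\le4\Lambda-0.09Q$.*

*Proof.* If $f_{hi}<1$ then $q_{hi}<1$, so $R_i\le(1+q_{hi})(D_i+D_h)$ by (1). The first expectation in (5) is therefore at most
$$\mathbb E\big[(q_{hi}-f_{hi})(D_i+D_h)+f_{hi}(0.74D_i+0.53)\big]\le2\,\mathbb E\rho_i-0.73\,\mathbb Ef_{hi}+3\,\mathbb E|D_i-1| .$$
If $i$ is safe and $\ell(h)=\ell(i)$, then $f_{hi}\ge1-\theta_i$. Hence $\mathbb Ef_{hi}\ge Q-\mathbb E\theta_i$.

The last term of (5) is at most $0.53\big(\sum_ew_e(\mathbb Ef_{ei})^2+\mathbb E|D_i-1|\big)$. Let $\pi_\ell=\Pr[i\text{ is safe and }\ell(i)=\ell]$, so that $\sum_\ell\pi_\ell^2\le Q$. A move $e$ of label $\ell$ has $\mathbb Ef_{ei}\le\pi_\ell+\mathbb Eq_{ei}$, and so
$$(\mathbb Ef_{ei})^2\le1.2\,\pi_\ell^2+6\,\mathbb Eq_{ei}^2 .$$
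Each label has total rate $1$, which gives $\sum_ew_e(\mathbb Ef_{ei})^2\le1.2Q+6\,\mathbb E\theta_i$. Adding the bounds proves the lemma. ∎

**Proof of Lemma 5.** First ignore the correction. In a late state, (6) is nonpositive by Theorem 13. In an early state, Lemmas 14 and 15 bound the mixture of the two values of $\mathcal E$ by
$$-(1-\eta)\zeta\Lambda+\eta(4\Lambda-0.09Q)\le-\zeta(\Lambda+Q)/100 .$$
The point's contribution to $\Gamma$ is at most
$$yV\big(4\,\mathbb E|D_i-1|+\mathbb E\theta_i+Q\big)\le4yV(\Lambda+Q).$$
So the drift of $\sum_j\phi_j$ is at most $-\zeta\Gamma/400$.

For fixed $b$, the function $\phi$ is convex along any segment on which $u$ decreases, and a smaller $b$ only lowers it. So a corrected move changes $\phi$ by at most $\lambda_e(\phi'-\phi)$. The correction therefore raises the drift by at most $\delta$ times the uncorrected rate at which $(\phi'-\phi)_+$ accrues.

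By (1), both rules have $(1-\rho_i^f)R_i\le2(D_i+1)$. By (2)–(4), that rate is at most
$$V+(1-y)b+yV\,\mathbb E\big[D_i+2(D_i+1)\big]\le6\phi .$$
Summing over the points proves the lemma. ∎

### A.3 Missing proofs for the rounding

We freeze the state if the process stops before time $t_1$.

**Proof of Lemma 6.** Each $z_i$ decreases at expected rate at most $2z_i$. Each $u_{ij}$ decreases at expected rate at most $(1+\delta)(1+y_j)u_{ij}\le4u_{ij}$. So every product $X=u_{ij}u_{hj}$ satisfies $\mathbb EX(t)\ge(1-8t)X(0)$.

Let $t_0=(1-v_0)/50$. By Markov's inequality, with probability at least $0.76$ we have both $\sum_jy_jV_j\ge v_0L$ and $Y\ge k/2$ at time $t_0$. Both quantities are nonincreasing, so on this event all states up to time $t_0$ are early.

Write $\langle g\rangle=\mathbb E\int_0^{t_0}g\,\mathbf 1[\text{early}]\,dt$, and let $\omega=t_0/2$. Since $X(t)\le X(0)$ and $0.76-8t_0\ge1/2$, we get
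$$\langle X\rangle\ge\omega X(0).$$
This handles the terms $|d_{ij}-d_{hj}|$.

By Cauchy–Schwarz, the facilities $h$ with $q_{hi}>0$ have total mass at least $1/\theta_i$. Each opens at rate at least $z_h$, and opening one makes $i$ permanently safe. Hence $\langle\mathbf 1[i\text{ unsafe}]/\theta_i\rangle\le1$. Using $1\le\frac{\theta_i}{2\omega}+\frac{\omega}{2\theta_i}$, we obtain
$$\omega X(0)\le\langle X\rangle\le\langle X\,\mathbf 1[i\text{ safe}]\rangle+\frac{\langle X\theta_i\rangle}{2\omega}+\frac{\omega X(0)}2 .$$
Therefore $\langle X(\theta_i+\mathbf 1[i\text{ safe}])\rangle\ge\omega^2X(0)$. Summing over $j,i,h$ proves the lemma with $c_1=\omega^2$. ∎

**Proof of Lemma 7.** Let $N$ be $Y$ plus the number of opening moves so far. Initially $N=k$, and the algorithm returns at most $N+2$ facilities. An uncorrected move changes $N$ by $x_e=o_e-K_e\le1$, and $\sum_ew_ex_e=0$.

Put $\nu=\delta^2/64$. We bound the drift of $\exp(\nu N)$ divided by its current value. A move with $x_e\ge0$ contributes at most $(1+\nu)\nu w_ex_e$.

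After correction, a move with $x_e<0$ lowers $N$ by at most $8/\delta$. Its rate times this decrease is at least $(1+\delta)(1-\delta/8)w_e|x_e|$. So it contributes at most
$$-(1+\delta)(1-\delta/8)^2\,\nu w_e|x_e|\le-(1+\nu)\nu w_e|x_e| .$$
The contributions sum to at most zero, so $\exp(\nu N)$ is a supermartingale. Markov's inequality gives the first claim.

The total rate of the corrected moves is at most $2\sum_ew_e(1+K_e)=O(k)$, which gives the second claim. ∎

**Proof of Corollary 8.** By Lemmas 5 and 6, the final potential satisfies
$$\mathbb E\Psi\le e^{6\delta t_1}(1+2/e)L-c_2G,\qquad c_2=\zeta c_1/400 .$$

If the process ends with $Y\le1$, the last step gives expected cost at most $\sum_j(V_j+(1-y_j)b_j)\le\Psi$. Otherwise Lemma 2 gives cost at most $\Psi+10\sum_jV_j$.

While the process runs, each $u_{ij}$ decreases at expected rate at least $u_{ij}$. So the extra term has expectation at most $10e^{-t_1}L=\varepsilon L$. The expected cost is thus at most $(1+2/e+O(\varepsilon))L-c_2G$.

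By Markov's inequality, the cost is within a factor $1+3\varepsilon$ of this bound with probability at least $2\varepsilon$. With probability at least $\varepsilon$, the size bound of Lemma 7 holds as well. Independent repetitions amplify the success probability. ∎
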